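# SPECTRAL RANKING REGRESSION WITH GLOBAL GUARANTEES

Claude

*Autonomous unpublished manuscript*

Affine ranking regression fits Plackett-Luce scores that are affine in the sample features. The problem is non-convex. Yıldız et al. show that stationary points of the penalized likelihood balance a Markov chain, and that ADMM converges to a KKT point if its iterates stay bounded and away from zero. They do not bound the quality of that point. We determine how close to the global optimum one can get. Let the scores lie within a factor $B$ of each other, and measure the loss in excess of the best feature-less fit. We prove that every stationary point, under every convex penalty, is globally optimal up to the factor $(B^2+1)^2/(4B^2)$, and that this factor is exact. We then give a two-stage ADMM algorithm that converges on every dataset, with no assumption on its iterates, to a KKT point that is optimal up to the factor $(B+1)^2/(4B)$ and an arbitrarily small additive error. This accuracy is reached in polynomial time, and every smaller factor is NP-hard to attain. Finally, when sufficiently informative data follow the model, the limit is the exact maximum-likelihood estimate.

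Additional Key Words and Phrases: Plackett-Luce, Markov chain, ADMM, global optimality, hardness of approximation

## 1 INTRODUCTION

Choices and rankings are a common form of supervision when absolute labels are unreliable. The Plackett-Luce model [Plackett 1975] explains them through one positive score per sample. Without features, maximum-likelihood estimation is convex in the log-scores, and the estimate is the stationary distribution of a Markov chain [Maystre and Grossglauser 2015].

To rank unseen samples, the scores must be regressed from features. Yıldız et al. [2022] bring spectral methods to this setting through the Alternating Directions Method of Multipliers (ADMM) [Boyd et al. 2011]. Their main theorem states that stationary points of the penalized negative log-likelihood satisfy balance equations. For affine scores, they also prove convergence to a Karush-Kuhn-Tucker (KKT) point.

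These guarantees are local and conditional. They do not compare a stationary point with the optimum, they assume bounds on the iterates, and they do not cover the spectral inner iteration.

Our starting point is that the Plackett-Luce loss is *convex up to a constant factor* in the scores themselves. The relevant factors are values of the Kantorovich constant

$$\kappa(t)=\frac{(t+1)^2}{4t}.$$

For scores of dynamic range at most $B$, our contributions are as follows.

- We give a Markov chain whose balance equations are equivalent to stationarity, together with a spectral iteration that provably approaches stationarity (Theorem 3.1). We show that every stationary point is a $\kappa(B^2)$-approximate global minimizer, and that this is tight (Theorem 3.2).
- We prove a global bound for ADMM that holds for every penalty parameter $\rho>0$ (Theorem 3.4).
- Our main result is an ADMM algorithm that converges unconditionally to a KKT point with approximation factor $\kappa(B)$ (Theorem 3.6). Unless P = NP, no polynomial-time algorithm has a smaller factor (Theorem 3.7).
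- We give a certificate of exact global optimality, and conditions under which every stationary point is exactly optimal with high probability (Theorem 3.8).

Sec. 2 covers earlier work and background. Sec. 3 presents our results, and Sec. 4 concludes. Proofs are in the appendices.

## 2 RELATED WORK AND TECHNICAL PRELIMINARY

### 2.1 Related Work

**Plackett-Luce Inference.** The feature-less problem is solved by Minorization-Maximization [Hunter 2004] and by spectral iterations [Maystre and Grossglauser 2015]. Qu et al. [2023] and Han et al. [2026] study the rates of related fixed-point methods. Regression remains convex when the *logarithms* of the scores are linear in the parameters; see, e.g., Li and Xu [2026]. Affine scores lose this convexity.

**Affine Scores and Spectral Regression.** Additive scores also arise in the team model of Huang et al. [2006]. Shi and Ioannidis [2025] extend the balance equations of Yıldız et al. [2022] to weighted and censored data, again as a property of stationary points. We know of no earlier approximation guarantee or hardness result for affine ranking regression.

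**Techniques.** Several of our tools are standard.

- The telescoping analysis of ADMM follows He and Yuan [2012], and the descent analysis for large $\rho$ follows Li and Pong [2015].
- Convexification of constrained non-convex problems is studied by, e.g., Udell and Boyd [2016].
- The minimum-cut construction is that of Ishikawa [2003].
- Reductions from two-prover games to continuous optimization appear in Bellare and Rogaway [1995].
- The covering argument for likelihood ratios is classical [Wong and Shen 1995].

Our inequality (8) resembles weak quasi-convexity [Hardt et al. 2018]. Loh and Wainwright [2015] bound the statistical error of all stationary points of other non-convex estimators. The new ingredients are the sharp inequalities (8) and (9), the matching lower bounds, and the certificate of optimality.

### 2.2 Technical Preliminary

**The Plackett-Luce Model.** There are $n$ samples and $m$ observations $(c_\ell,A_\ell)$. Here $A_\ell\subseteq[n]$ is a query with $|A_\ell|\ge2$, and $c_\ell\in A_\ell$ is the chosen sample. A ranking is a sequence of such choices. For scores $\pi>0$, write $\pi(A)=\sum_{j\in A}\pi_j$. The model chooses $j\in A_\ell$ with probability $\pi_j/\pi(A_\ell)$, so the negative log-likelihood is

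$$\mathcal L(\pi)=\sum_{\ell=1}^m\big(\log\pi(A_\ell)-\log\pi_{c_\ell}\big).$$

Let $\mathbb E_\ell$ and $\operatorname{Var}_\ell$ denote mean and variance under these choice probabilities. Products and quotients of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. For $v>0$ and $u=v/\pi$,

$$\mathcal L(v)-\mathcal L(\pi)=\sum_\ell\log\frac{\mathbb E_\ell u}{u_{c_\ell}},\qquad \langle\nabla\mathcal L(\pi),v\rangle=\sum_\ell(\mathbb E_\ell u-u_{c_\ell}).\tag{1}$$

In particular, $\mathcal L$ is scale invariant, $\langle\nabla\mathcal L(\pi),\pi\rangle=0$, and

$$|\mathcal L(v)-\mathcal L(\pi)|\le2m\|\log v-\log\pi\|_\infty.\tag{2}$$

**Balance Equations.** For $j\ne i$, let $\lambda_{ji}=\sum_{\ell:\,c_\ell=i,\ j\in A_\ell}1/\pi(A_\ell)$, and let $\lambda_{ii}=0$. Differentiation gives [Maystre and Grossglauser 2015]

$$\pi_i\,\partial_i\mathcal L(\pi)=\sum_j(\pi_i\lambda_{ij}-\pi_j\lambda_{ji}).\tag{3}$$

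The result that we improve is the following.

**Theorem 2.1** (Yıldız et al. [2022], Theorems 3.2 and 3.4). *A stationary point of $\mathcal L$ plus a proximal penalty satisfies the balance equations of a Markov chain on $[n]$.*

*For affine regression with a quadratic penalty, assume that the extended feature matrix has full column rank, that the ADMM iterates are bounded, and that all their scores exceed some $\epsilon>0$. If $\rho>2\epsilon^{-2}\max_i|\{\ell:c_\ell=i\}|$, then the iterates converge to a KKT point.*

## 3 GLOBAL GUARANTEES FOR RANKING REGRESSION

### 3.1 Problem Formulation

Let $X\in\mathbb R^{n\times d}$ be the feature matrix, and let $V$ be the column space of $[X|\mathbf 1]$. Affine regression minimizes $\mathcal L$ over the non-negative vectors of $V$. We work with the fitted scores, from which the parameters follow by linear algebra.

The hypotheses of Theorem 2.1 confine the scores to an unknown bounded range. We impose such a range instead. Fix a rational $B>1$, and let $Q=[1,B]^n$ and $C=V\cap Q$. Up to scaling, $C$ consists of all positive affine scores with $\max_i\pi_i\le B\min_i\pi_i$. We study

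$$\mathrm{OPT}=\min_{\pi\in C}G(\pi),\qquad\text{where}\quad G(\pi)=\mathcal L(\pi)-\inf_{\pi'>0}\mathcal L(\pi').\tag{4}$$

The excess loss $G$ is half the deviance against the feature-less model. The infimum is non-negative, so an approximation factor for $G$ implies the same factor for $\mathcal L$. Our algorithm never needs the value of the infimum.

A point $\pi\in C$ is *stationary*, or KKT, if $\langle\nabla\mathcal L(\pi),v-\pi\rangle\ge0$ for all $v\in C$. If its dynamic range is strictly below $B$, then every nearby vector of $V$ has a positive multiple in $C$. Such a point is therefore also a KKT point of the problem without a range constraint.

### 3.2 Key Technical Results: Balance and Approximate Convexity

Let $\Omega=[a,b]^n$ with $0<a<b$. Let $F=\mathcal L+R$, where $\nabla R$ is $\rho$-Lipschitz on $\Omega$ for some $\rho>0$. We measure stationarity by

$$\operatorname{gap}(\pi)=\max_{v\in\Omega}\langle\nabla F(\pi),\pi-v\rangle.$$

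Given $\pi\in\Omega$, put $\sigma=\nabla R(\pi)$ and $t_i=\rho b+|\sigma_i|$. We add a state $0$, which fixes the scale of the scores, and use the rates

$$j\to i:\ \lambda_{ji},\qquad i\to0:\ \sigma_i+t_i,\qquad 0\to i:\ t_i\pi_i.\tag{5}$$

This chain is irreducible for every dataset. Define the *spectral step* $S(\pi)$ as the solution $x$ of

$$x_i=\operatorname{clip}_{[a,b]}\frac{t_i\pi_i+\sum_jx_j\lambda_{ji}}{\sigma_i+t_i+\sum_j\lambda_{ij}},\qquad i\in[n].\tag{6}$$

When nothing is clipped, $(1,x)$ is proportional to the stationary distribution of (5).

**Theorem 3.1.** *The following hold for every dataset and every $\rho>0$.*

*(a) $\nabla F(\pi)=0$ if and only if $(1,\pi)$ satisfies the balance equations of (5).*

*(b) Eq. (6) has a unique solution, and iterating its right-hand side converges to it.*

*(c) From any $\pi^0\in\Omega$, the sequence $\pi^{l+1}=S(\pi^l)$ satisfies*

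$$F(\pi^{l+1})\le F(\pi^l)-\tfrac\rho2\|\pi^{l+1}-\pi^l\|^2.\tag{7}$$

*Moreover, $\operatorname{gap}(\pi^l)\to0$, and $\min_{l<N}\operatorname{gap}(\pi^l)=O(N^{-1/2})$.*

The proof is in Appendix A. We next bound the quality of the points found in this way. Let $\chi=(B+1/B)/2$, so that $\chi^2=\kappa(B^2)$.

**Theorem 3.2.** *For every dataset and all $\pi,v\in Q$,*

$$G(\pi)\le\chi^2G(v)+\chi\langle\nabla\mathcal L(\pi),\pi-v\rangle.\tag{8}$$

*Consequently, let $R:Q\to[0,\infty]$ be convex. Let $\pi$ be stationary for $\mathcal L+R$, meaning that $R(\pi)<\infty$ and $\langle\nabla\mathcal L(\pi),\pi-v\rangle\le R(v)-R(\pi)$ for all $v\in Q$. Then*

$$G(\pi)+R(\pi)\le\kappa(B^2)\inf_Q(G+R).$$

*In particular, every KKT point of (4) has $G(\pi)\le\kappa(B^2)\,\mathrm{OPT}$. No smaller factor is valid, even for pairwise comparisons with $n=4$ and $d=2$.*

The proof is in Appendix B. After rescaling, the theorem applies to the limit in Theorem 2.1, for every $B$ at least its dynamic range. It also applies to a differentiable neural network: a stationary network with scores in $Q$ is $\kappa(B^2)$-optimal among all scores in $Q$ that its linearization can produce.

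Averages obey a better constant than stationary points do.

**Lemma 3.3.** *For all $\pi^1,\dots,\pi^T\in Q$,*

$$G\Big(\frac1T\sum_k\pi^k\Big)\le\frac{\kappa(B)}T\sum_kG(\pi^k).\tag{9}$$

The proof is in Appendix C.

### 3.3 Algorithm for Affine Regression

Let $z\in C$ be the regressed scores, and let

$$L_\rho(\pi,z,y)=\mathcal L(\pi)+\langle y,\pi-z\rangle+\tfrac\rho2\|\pi-z\|^2.$$

We use the iteration

$$\begin{aligned}z^{k+1}&=\arg\min_{z\in C}L_\rho(\pi^k,z,y^k),\\ \pi^{k+1}&\in\arg\min_{\pi\in\Omega}L_\rho(\pi,z^{k+1},y^k),\\ y^{k+1}&=y^k+\rho(\pi^{k+1}-z^{k+1}).\end{aligned}\tag{10}$$

It differs from that of Yıldız et al. [2022] in the box constraints and in taking the regression step first. The regression step is a constrained least-squares fit to $n$ samples. Only the second step, the *score step*, involves the observations.

**Theorem 3.4.** *Run (10) with $\Omega=Q$, $\pi^0\in Q$, $y^0=0$, and any $\rho>0$. Then $\bar z=\frac1T\sum_{k=1}^Tz^k$ satisfies*

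$$G(\bar z)\le\kappa(B)\,\mathcal E+2m\sqrt{\frac{2\mathcal E}{\rho T}}$$

*in each of the following cases.*

*(a) Each score step is within $\eta$ of its minimum value, and $\mathcal E=\mathrm{OPT}+\eta+\rho nB^2/2$.*

*(b) Each score step has gap at most $\eta$, and $\mathcal E=\kappa(B^2)\,\mathrm{OPT}+\chi\big(\eta+\rho nB^2/(2T)\big)$.*

The proof is in Appendix D. By Theorem 3.1, finitely many spectral steps meet the requirement of (b) for any $\eta>0$.

Case (a) shows that a small $\rho$ favors global quality, whereas our convergence proof needs a large $\rho$. Our algorithm uses both. Let $\Delta$ be the largest number of queries containing any one sample.

> **Algorithm 1** (input: the dataset, $X$, $B$, and a rational $\varepsilon\in(0,1]$)
>
> 1. *Averaging stage.* Set $\eta=\varepsilon/(4\kappa(B))$, $\rho=2\eta/(nB^2)$, and $T=\lceil32m^2(mn+1)/(\rho\varepsilon^2)\rceil$. Run $T$ iterations of (10) with $\Omega=Q$, $\pi^0=\mathbf 1$, and $y^0=0$, solving each score step to within $\eta$ by Lemma 3.5. Form $\bar z$.
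> 2. *Refinement stage.* Restart (10) from $\pi^0=z^0=\bar z$ and $y^0=-\nabla\mathcal L(z^0)$, with $\Omega=[\frac12,B+\frac12]^n$ and $\rho=16\Delta$. Solve each score step by iterating the spectral step (6) to convergence.

### 3.4 Computational Complexity

One evaluation of the right-hand side of (6) takes $O(n+\sum_\ell|A_\ell|)$ operations.

The averaging stage needs global solutions of a non-convex score step. Yıldız et al. [2022, Theorem 3.3] address global optimality of this step only for large $\rho$. The step is in fact tractable for every $\rho$.

**Lemma 3.5.** *The score step on $Q$ can be solved to within $\eta$ of its global minimum by one minimum-cut computation. The graph has size polynomial in $n$, $m$, $B$, $\rho$, $\|y^k\|_\infty$, and $1/\eta$.*

The proof is in Appendix E.

### 3.5 Theoretical Guarantees

Our main result assumes nothing about the iterates, the rank of $X$, or the connectivity of the comparisons.

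**Theorem 3.6.** *The following hold for every dataset and feature matrix.*

*(a) The averaging stage returns $\bar z\in C$ with $G(\bar z)\le\kappa(B)\,\mathrm{OPT}+\varepsilon$. For rational $X$, it runs in time polynomial in the input size, $B$, and $1/\varepsilon$.*

*(b) From any $z^0\in C$, the refinement stage converges to a KKT point $z^\infty$ of (4), and $G(z^\infty)\le\min\{G(z^0),\,\kappa(B^2)\,\mathrm{OPT}\}$.*

*Hence Algorithm 1 converges to a KKT point with*

$$G(z^\infty)\le\frac{(B+1)^2}{4B}\,\mathrm{OPT}+\varepsilon.$$

The proof is in Appendix F. The factor is optimal for each $B$.

**Theorem 3.7.** *For every rational $B>1$ and every $1\le\kappa'<\kappa(B)$, there is $c>0$ such that it is NP-hard to find $\pi\in C$ with $G(\pi)\le\kappa'\,\mathrm{OPT}+cm$. This holds even for pairwise comparisons.*

The proof is in Appendix G.

Exact optimality is thus out of reach in the worst case, but it can hold on well-fitted data. For positive $\pi\in V$, let $\mathcal R(\pi)\in[0,\infty]$ be the smallest constant such that

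$$\Big(\max_i\frac{v_i}{\pi_i}-\min_i\frac{v_i}{\pi_i}\Big)^2\le\mathcal R(\pi)\sum_\ell\operatorname{Var}_\ell(v/\pi)\qquad\text{for all }v\in V.$$

This is the largest effective resistance of the comparisons, restricted to the model. The conditions on $\mathcal R(\pi)$ below include its finiteness.

**Theorem 3.8.** *(a) A stationary point $\pi$ with $12\,\mathcal R(\pi)G(\pi)<1$ is the unique global minimizer of (4), up to scaling. The same holds when $C$ is replaced by all positive vectors of $V$.*

*(b) Fix $X$, with $d\ge1$ and $m\ge2$. Suppose that the choices follow the model with scores $\pi^*\in C$; the queries may depend on earlier observations. Let $\Gamma=c_0(d\log(mB)+\log(1/\delta))$, for a sufficiently large absolute constant $c_0$. With probability at least $1-\delta$, every stationary point $\pi$ of (4) satisfies*

$$\mathcal L(\pi)-\min_C\mathcal L\le\kappa(B^2)\,\Gamma,$$

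*and it is the unique global minimizer up to scaling whenever $12\,\kappa(B^2)\,\Gamma\,\mathcal R(\pi)<1$.*

*(c) Let $\nu=\max_{v\in V\setminus\{0\}}\|v\|_\infty^2/\|v\|^2$. Let $\mu$ be the second smallest eigenvalue of the quadratic form $\sum_\ell\operatorname{Var}_\ell$ at uniform scores. Then $\mathcal R(\pi)\le4B^3\nu/\mu$ on $C$.*

The proof is in Appendix H. For example, suppose that the features are incoherent, with $\nu=O(d/n)$, and that the comparisons are well connected, with $\mu=\Omega(m/n)$. For fixed $B$ and $\delta$, it then suffices that $m/\log m$ exceeds a constant times $d^2$. In this regime, the spectral refinement stage alone converges from any start to the exact maximum-likelihood estimate over $C$.

## 4 CONCLUSION

For affine ranking regression with dynamic range $B$, the worst stationary point has approximation factor exactly $\kappa(B^2)$. The best factor attainable in polynomial time is exactly $\kappa(B)$, unless P = NP, and ADMM attains it.

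Our results are theoretical, and the polynomial running time of the averaging stage has high degree. It is open whether spectral steps alone, without minimum cuts, can attain $\kappa(B)$. We also do not know whether the quadratic dependence on $d$ for exact optimality is necessary.

## APPENDICES

## A PROOF OF THEOREM 3.1

Fix $\pi$, let $o_i=\sigma_i+t_i+\sum_j\lambda_{ij}$, and define the net outflow from state $i$ by

$$e_i(x)=\sum_j(x_i\lambda_{ij}-x_j\lambda_{ji})+\sigma_ix_i+t_i(x_i-\pi_i).$$

By (3), $e_i(\pi)=\pi_i\,\partial_iF(\pi)$. Balance at state $0$ follows from balance at the other states, which proves (a).

Clipping is 1-Lipschitz, and $\sum_i\lambda_{ji}\le o_j-\rho b$. The right-hand side of (6) is therefore a contraction in the norm $\sum_io_i|x_i|$, which proves (b).

For (c), let $x=S(\pi)$ and $u=x/\pi$. Since $x_i$ is the projection of $x_i-e_i(x)/o_i$ onto $[a,b]$,

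$$e_i(x)(v_i-x_i)\ge0\qquad\text{for all }v_i\in[a,b].\tag{11}$$

Take $v_i=\pi_i$, divide by $x_i$, and sum over $i$. This gives

$$0\le\sum_{i,j}\pi_j\lambda_{ji}\Big(1-\frac{u_j}{u_i}\Big)-\langle\sigma,x-\pi\rangle-\sum_i\frac{t_i}{x_i}(x_i-\pi_i)^2.$$

The first sum equals $\sum_\ell(1-\mathbb E_\ell u/u_{c_\ell})$. By (1) and $1-s\le-\log s$, it is at most $\mathcal L(\pi)-\mathcal L(x)$. We also have $t_i/x_i\ge\rho$ and

$$R(x)-R(\pi)\le\langle\sigma,x-\pi\rangle+\tfrac\rho2\|x-\pi\|^2.$$

Together these give (7).

The coefficients of the affine maps $e_i$ are bounded uniformly over $\pi\in\Omega$. Hence, for $v\in\Omega$,

$$\langle\nabla F(\pi),\pi-v\rangle=\sum_i\frac{e_i(x)}{\pi_i}(\pi_i-v_i)+O(\|x-\pi\|).$$

By (11), the sum is at most $\sum_ie_i(x)(\pi_i-x_i)/\pi_i=O(\|x-\pi\|)$. Thus $\operatorname{gap}(\pi^l)=O(\|\pi^{l+1}-\pi^l\|)$. By (7), the gaps are square-summable, which proves the remaining claims. ∎

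## B PROOF OF THEOREM 3.2

We use the direction from $\pi$ to $v$ to construct a feature-less competitor $\pi'$. Let $u=v/\pi$, let $\psi(t)$ be a positive multiple of $t^\alpha e^{-\beta t}$, and put $\pi'=\pi\,\psi(u)$. By (1),

$$\mathcal L(\pi')-\mathcal L(\pi)=\alpha\big(\mathcal L(v)-\mathcal L(\pi)\big)-\beta\langle\nabla\mathcal L(\pi),v\rangle-\sum_\ell\log\frac{\psi(\mathbb E_\ell u)}{\mathbb E_\ell\psi(u)}.\tag{12}$$

The left-hand side is at least $-G(\pi)$. Moreover,

$$\psi''(t)=\frac{\psi(t)}{t^2}\big((\alpha-\beta t)^2-\alpha\big).\tag{13}$$

**Upper bound.** Choose $s=(B^2+1)/(B^2-1)$, $\alpha=s^2$, and $\beta=Bs(s-1)$. The entries of $u$ lie in $[1/B,B]$. Since $B^2(s-1)=s+1$, we have $\beta t\in[s^2-s,s^2+s]$ on this interval. By (13), $\psi$ is concave there, so the last sum in (12) is non-negative. Therefore

$$(s^2-1)G(\pi)\le s^2G(v)+\beta\langle\nabla\mathcal L(\pi),\pi-v\rangle.$$

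Now $s^2/(s^2-1)=\chi^2$ and $\beta/(s^2-1)=\chi$, which gives (8).

At a stationary point, (8) yields $G(\pi)+\chi R(\pi)\le\chi^2G(v)+\chi R(v)$. The penalized bound follows from $\chi\ge1$ and $R\ge0$. For (4), take $R=0$ on $C$ and $R=\infty$ elsewhere.

**Tightness.** Let

$$V=\{(a+t,\,a-t,\,a'+t,\,a'-t):a,a',t\in\mathbb R\},$$

which contains $\mathbf 1$. Take a small rational $\epsilon>0$ and a suitably divisible $N$. Compare each of the pairs $\{1,2\}$ and $\{3,4\}$ exactly $N$ times. Let sample 1 win a fraction $(1+B\epsilon)/2$ of its comparisons, and sample 3 a fraction $(1-\epsilon)/2$. Then

$$G=N\big(h(B\epsilon,t/a)+h(-\epsilon,t/a')\big),$$

where $h(x,x')$ is the Kullback-Leibler divergence between Bernoulli laws with means $(1+x)/2$ and $(1+x')/2$. We have $\partial_{x'}h(x,0)=-x$, and $h(x,x')\sim(x-x')^2/2$ near the origin.

At $(a,a',t)=(B,1,0)$, all three partial derivatives of $G$ vanish. This point is therefore stationary, and it has $G\sim N\epsilon^2(B^2+1)/2$.

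The point $t=\epsilon B(B^2-1)/(B^2+1)$, $a=1+t$, $a'=B-t$ is feasible for small $\epsilon$, and it has $G\sim2N\epsilon^2B^2/(B^2+1)$. The ratio of the two values tends to $\kappa(B^2)$ as $\epsilon\to0$. ∎

## C PROOF OF LEMMA 3.3

Write $\kappa=\kappa(B)>1$, and let $\mathsf M$ denote the average over $k\in[T]$. For $x\in[1,B]^T$,

$$\mathsf M(x^2)\le(B+1)\,\mathsf Mx-B\le\kappa\,(\mathsf Mx)^2.$$

The first inequality is $(x_k-1)(B-x_k)\ge0$, and the second follows by completing the square. This is a form of Kantorovich's inequality. By scaling, $\mathsf M(x^2)\le\kappa(\mathsf Mx)^2$ holds on the convex cone $\mathcal K=\{x>0:\max x\le B\min x\}$.

Let $\varphi(x)=\kappa\,\mathsf M\log x-\log\mathsf Mx$. By Cauchy-Schwarz, its second derivative in a direction $h$ satisfies

$$-\kappa\,\mathsf M(h^2/x^2)+\frac{(\mathsf Mh)^2}{(\mathsf Mx)^2}\le\mathsf M(h^2/x^2)\Big(\frac{\mathsf M(x^2)}{(\mathsf Mx)^2}-\kappa\Big)\le0.$$

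So $\varphi$ is concave on $\mathcal K$.

The function $\Phi=\exp(\varphi/(\kappa-1))$ is homogeneous of degree one. It is also superadditive on $\mathcal K$. Indeed, $(x+x')/(\Phi(x)+\Phi(x'))$ is a convex combination of $x/\Phi(x)$ and $x'/\Phi(x')$. Both have $\varphi=0$, so the combination has $\varphi\ge0$.

Define $\pi'_i=\Phi(\pi_i^1,\dots,\pi_i^T)$ and $\bar\pi=\mathsf M\pi^k$. For every nonempty $A\subseteq[n]$, superadditivity gives

$$(\kappa-1)\log\pi'(A)\le\kappa\,\mathsf M\log\pi^k(A)-\log\bar\pi(A),$$

with equality for singletons. Summing over the observations,

$$(\kappa-1)\mathcal L(\pi')\le\kappa\,\mathsf M\mathcal L(\pi^k)-\mathcal L(\bar\pi).$$

Since $\mathcal L(\pi')\ge\inf\mathcal L$, this implies (9). ∎

## D PROOF OF THEOREM 3.4

Let $v$ solve (4), and let

$$R_k(x)=\langle y^k,x-z^{k+1}\rangle+\tfrac\rho2\|x-z^{k+1}\|^2$$

be the penalty in the score step. Optimality of the regression step gives $\langle y^k+\rho(\pi^k-z^{k+1}),v-z^{k+1}\rangle\le0$. This inequality and the dual update yield, respectively,

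$$R_k(v)\le\tfrac\rho2\|v-\pi^k\|^2,\qquad R_k(\pi^{k+1})=\frac{\|y^{k+1}\|^2-\|y^k\|^2}{2\rho}.\tag{14}$$

In case (a),

$$G(\pi^{k+1})\le\mathrm{OPT}+\eta+R_k(v)-R_k(\pi^{k+1}).$$

In case (b), since $R_k$ is quadratic, the bound on the gap gives

$$\langle\nabla\mathcal L(\pi^{k+1}),\pi^{k+1}-v\rangle\le\eta+R_k(v)-R_k(\pi^{k+1})-\tfrac\rho2\|v-\pi^{k+1}\|^2,$$

which we substitute into (8).

Now apply (14) and sum over $0\le k<T$. The dual terms telescope in both cases, and the squared distances also telescope in case (b). Using $\|v-\pi^k\|^2\le nB^2$ and $\chi\ge1$, we obtain in both cases

$$\frac1T\sum_{k=1}^TG(\pi^k)+\frac{\|y^T\|^2}{2\rho T}\le\mathcal E.$$

Let $\bar\pi$ be the average of $\pi^1,\dots,\pi^T$. Lemma 3.3 gives $G(\bar\pi)\le\kappa(B)\mathcal E$. Moreover, $\bar\pi-\bar z=y^T/(\rho T)$ has norm at most $\sqrt{2\mathcal E/(\rho T)}$. The logarithm is 1-Lipschitz on $[1,B]$, so (2) completes the proof. ∎

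## E PROOF OF LEMMA 3.5

We use the identity underlying Hunter's [2004] algorithm. For $\pi\in Q$,

$$\log\pi(A_\ell)=\min_{1/(nB)\le\tau_\ell\le1}\big(\tau_\ell\,\pi(A_\ell)-\log\tau_\ell-1\big).$$

The score step thus minimizes $\sum_\ell\sum_{i\in A_\ell}\tau_\ell\pi_i$ plus univariate terms over a box. This objective has a polynomially bounded Lipschitz constant. At a total cost of at most $\eta$, we may restrict each variable to a uniform grid with $N+1$ points, with $N$ polynomial, and round the univariate terms to rationals.

With grid spacings $h$ and $h'$, write

$$\pi_i=1+h\sum_{r=1}^N\xi_{ir},\qquad\tau_\ell=\frac1{nB}+h'\sum_{s=1}^N(1-\zeta_{\ell s}),$$

where $(\xi_{ir})_r$ and $(\zeta_{\ell s})_s$ are non-increasing binary sequences.

On such sequences, every univariate term is affine in the bits. Each product $\tau_\ell\pi_i$ is an affine function plus $hh'\sum_{r,s}\xi_{ir}(1-\zeta_{\ell s})$. Monotonicity is enforced by adding large multiples of $\xi_{i,r+1}(1-\xi_{ir})$ and $\zeta_{\ell,s+1}(1-\zeta_{\ell s})$.

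Give each bit a vertex, placed on the source side when the bit is 1. A term $c\,\xi(1-\zeta)$ with $c\ge0$ is then the contribution of an arc of capacity $c$ to the cut. Up to a constant, affine terms are arcs from the source or to the sink. A minimum cut therefore solves the discretized problem. ∎

## F PROOF OF THEOREM 3.6

**Part (a).** In Theorem 3.4(a), our parameters give $\mathcal E=\mathrm{OPT}+\varepsilon/(2\kappa(B))$. Since $\mathrm{OPT}\le\mathcal L(\mathbf 1)\le mn$, we have $\mathcal E\le mn+1$. The choice of $T$ makes the square-root term at most $\varepsilon/2$, which proves the bound.

We have $\|y^k\|_\infty\le k\rho B$, so each score step takes polynomial time by Lemma 3.5. Each regression step is a convex quadratic program, which is solvable in polynomial time [Kozlov et al. 1980]. The projection onto $C$ is piecewise affine, with coefficients of polynomial bit length. Hence bit lengths grow by only a polynomial additive amount per iteration.

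**Part (b).** We use the following result.

**Lemma F.1** (Attouch et al. [2013], Theorem 2.9). *Let $\Psi$ be a proper, lower semicontinuous Kurdyka-Łojasiewicz function. Suppose that there are $c_1,c_2>0$ such that, for all $k$,*

- *$\Psi(x^{k+1})+c_1\|x^{k+1}-x^k\|^2\le\Psi(x^k)$, and*
- *$\partial\Psi(x^{k+1})$ contains a vector of norm at most $c_2\|x^{k+1}-x^k\|$.*

*If $x^k\to\bar x$ and $\Psi(x^k)\to\Psi(\bar x)$ along a subsequence, then the whole sequence converges to $\bar x$.*

On $\Omega=[\frac12,B+\frac12]^n$ we have $\pi(A_\ell)\ge|A_\ell|/2\ge1$, so $\partial_i\mathcal L\in[-2\Delta,\Delta]$. Also,

$$h^\top\nabla^2\mathcal L(\pi)\,h=\sum_\ell\frac{h_{c_\ell}^2}{\pi_{c_\ell}^2}-\sum_\ell\frac{h(A_\ell)^2}{\pi(A_\ell)^2}.$$

The first sum is at most $4\Delta\|h\|^2$. By Cauchy-Schwarz, the second is at most $2\Delta\|h\|^2$. Thus $\nabla\mathcal L$ is $(\rho/4)$-Lipschitz, and the score step is $(3\rho/4)$-strongly convex. By Theorem 3.1, the spectral iteration converges to its unique solution.

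We claim that $y^k=-\nabla\mathcal L(\pi^k)$ for all $k$. This holds for $k=0$. If it holds for $k$, the $i$-th partial derivative of the score objective is

$$\partial_i\mathcal L(\pi)-\partial_i\mathcal L(\pi^k)+\rho(\pi_i-z_i^{k+1}).$$

Since $3\Delta<\rho/2$, this is negative at $\pi_i=\frac12$ and positive at $\pi_i=B+\frac12$. The minimizer is therefore interior, and its first-order condition is the claim for $k+1$.

Write $\delta\pi,\delta z,\delta y$ for the increments in one iteration. The claim gives $\|\delta y\|\le\frac\rho4\|\delta\pi\|$. The three steps of (10) change $L_\rho$ by at most

$$-\tfrac\rho2\|\delta z\|^2-\tfrac{3\rho}8\|\delta\pi\|^2+\tfrac1\rho\|\delta y\|^2\le-\tfrac\rho2\|\delta z\|^2-\tfrac{5\rho}{16}\|\delta\pi\|^2.$$

Let $\Psi$ equal $L_\rho$ when $(\pi,z)\in\Omega\times C$, and $\infty$ otherwise. We have just verified the first condition of Lemma F.1.

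The vector $q^k=y^k+\rho(\pi^k-z^{k+1})$ lies in the normal cone of $C$ at $z^{k+1}$. Hence

$$(\delta y,\ -\delta y-\rho\,\delta\pi,\ \delta y/\rho)\in\partial\Psi(\pi^{k+1},z^{k+1},y^{k+1}),$$

which verifies the second condition.

The iterates are bounded, and $\Psi$ is continuous on its closed domain. It is definable in the o-minimal real exponential field, so it is a Kurdyka-Łojasiewicz function [Bolte et al. 2007]. By Lemma F.1, the iterates converge.

Since $\delta y\to0$, the sequences $\pi^k$ and $z^k$ have the same limit $z^\infty$. Then $q^k\to-\nabla\mathcal L(z^\infty)$, and this limit lies in the normal cone of $C$ at $z^\infty$. So $z^\infty$ is a KKT point.

Finally, smoothness and the claim give

$$\mathcal L(z^k)\le L_\rho(\pi^k,z^k,y^k)\le L_\rho(\pi^0,z^0,y^0)=\mathcal L(z^0).$$

The other bound on $G(z^\infty)$ is Theorem 3.2. ∎

## G PROOF OF THEOREM 3.7

We reduce from Label Cover. An instance is a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $f_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $f_e$ sends the label of $u$ to the label of $v$.

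For every $\gamma\in(0,1)$, there is a constant-size $\Sigma$ for which the following is NP-hard: to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges [Arora et al. 1998; Raz 1998].

**A two-sample gadget.** If two samples beat each other once, their excess loss is

$$g(\pi_1,\pi_2)=-\log\Big(1-\frac{(\pi_1-\pi_2)^2}{(\pi_1+\pi_2)^2}\Big).$$

For a small rational $\epsilon>0$, define the following points of $[1,B]^2$, where $\theta=1/(B+1)$:

$$a^0=(1+2\epsilon,\,1),\qquad a^1=(B,\,B-2B^2\epsilon),\qquad a^\theta=(1-\theta)a^0+\theta a^1.$$

As $\epsilon\to0$, we have $g(a^0)\sim\epsilon^2$ and $g(a^1)\sim B^2\epsilon^2$. Also,

$$g_Y:=(1-\theta)g(a^0)+\theta g(a^1)\sim B\epsilon^2,\qquad g_N:=g(a^\theta)\sim\frac{(B+1)^2}4\epsilon^2.$$

Fix $\epsilon$ so that $g_N>\kappa'g_Y$.

**Construction.** Consider tuples $(b,t,(x_v)_v)$, with $b,t\in\mathbb R$ and $x_v\in\mathbb R^\Sigma$ for every vertex $v$. Let $U$ be the linear space of tuples satisfying

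$$x_v(\Sigma)=t\ \text{ for every vertex }v,\qquad x_v(j)=x_u(f_e^{-1}(j))\ \text{ for all }e=(u,v),\ j\in\Sigma.$$

We create the following samples, whose scores are linear functions on $U$.

- Two *anchors* have scores $b$ and $b+(B-1)t$.
- For each vertex $v$ and label $j$, a *guard* has score $b+(B-1)x_v(j)$. Guards appear in no query.
- For each edge $e=(u,v)$ and set $S\subseteq\Sigma$, a *pair* has scores $(b-t)(1,1)+(t-x_v(S))\,a^0+x_v(S)\,a^1$.

The image $V$ of $U$ contains $\mathbf 1$, obtained from $b=1$, $t=0$, $x=0$. We take a rational basis of $V$ as the columns of $X$.

Let $P(S)=\theta^{|S|}(1-\theta)^{|\Sigma|-|S|}$, and choose a constant $N$ that makes every $NP(S)$ an integer. The members of pair $(e,S)$ beat each other $NP(S)$ times. The anchors are compared $MN|E|$ times, and the second wins a fraction $B/(B+1)$ of these comparisons. Here $M$ is a suitably divisible constant, chosen below. The construction has polynomial size.

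The compared pairs are disjoint, so

$$\frac G{N|E|}=M\,h(\text{anchors})+\mathbb E_{e}\,\mathbb E_{S\sim P}\ g(\text{pair }(e,S)).\tag{15}$$

Here $e$ is uniform in $E$, and $h$ is the Kullback-Leibler divergence between the empirical and fitted outcomes of the anchors. On $[1,B]^2$, the function $h$ is continuous and vanishes only at $(1,B)$.

**Completeness.** Given a satisfying labeling, take $b=t=1$, and let $x_v$ be the point mass at the label of $v$. All scores lie in $[1,B]$, and (15) equals $g_Y$.

**Soundness.** Suppose that every labeling satisfies at most a $\gamma$ fraction of the edges. Consider a feasible point at which (15) is at most $g_N$. Then $h\le g_N/M$. The guards also give $x_v(j)\ge(1-b)/(B-1)$.

Put $\iota=\gamma/(|\Sigma|+1)$. For $M$ large enough, it follows that

$$|b-1|\le\iota,\qquad|t-1|\le\iota,\qquad x_v(j)\ge-\iota.$$

The positive part $x_v^+$ therefore has total mass in $(0,2]$. Label the vertices independently, with probabilities proportional to $x_v^+$. Since $x_u^+(f_e^{-1}(j))\ge x_v^+(j)$, the edge $e=(u,v)$ is satisfied with probability at least $\|x_v^+\|^2/4$. Hence

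$$\mathbb E_e\|x_v\|^2\le4\gamma+|\Sigma|\iota^2\le5\gamma.$$

For $S\sim P$, the variable $x_v(S)$ has mean $\theta t$ and variance $\theta(1-\theta)\|x_v\|^2$. The scores of pair $(e,S)$ differ from $a^\theta$ by

$$(b-t)(1,1)+(t-1)a^0+(x_v(S)-\theta)(a^1-a^0).$$

This vector has expected norm $O(\sqrt\gamma)$, with a constant depending only on $B$. Since $g$ is Lipschitz on $[1,B]^2$, the value of (15) is at least $g_N-O(\sqrt\gamma)$. This lower bound thus holds at every feasible point.

Choose $\gamma$ so that the lower bound exceeds $\kappa'g_Y$; this fixes $\Sigma$, $N$, and $M$. Since $m=(M+2)N|E|$, for a sufficiently small constant $c>0$ a feasible point with $G\le\kappa'\,\mathrm{OPT}+cm$ distinguishes the two cases. ∎

## H PROOF OF THEOREM 3.8

**Part (a).** Let $v$ be feasible and not proportional to $\pi$. Stationarity gives $\langle\nabla\mathcal L(\pi),v\rangle\ge0$, and this is preserved when $v$ is rescaled. Rescale $v$ so that $u=v/\pi$ has maximum $1$ and minimum $1-\omega$, where $0<\omega<1$.

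Apply (12) with $\alpha=\beta=1/(2\omega^2)$ and $\psi(t)=(te^{1-t})^\alpha\le1$. For $t=1-x$ with $0\le x\le\omega$, we have $\alpha x^2\le\frac12$. Hence $(\alpha-\beta t)^2-\alpha\le-\alpha/2$, and

$$-\log\psi(t)=\alpha\sum_{k\ge2}\frac{x^k}k\le\frac14+\frac12\sum_{k\ge1}\frac{x^k}{k+2}\le\frac14-2\log t.$$

By (13), $\psi''\le-e^{-1/4}\alpha/2\le-\alpha/3$ on $[1-\omega,1]$. Since $\psi\le1$,

$$\log\frac{\psi(\mathbb E_\ell u)}{\mathbb E_\ell\psi(u)}\ge\psi(\mathbb E_\ell u)-\mathbb E_\ell\psi(u)\ge\frac\alpha6\operatorname{Var}_\ell(u).$$

Dividing (12) by $\alpha$ now gives

$$\mathcal L(v)-\mathcal L(\pi)\ge\frac16\sum_\ell\operatorname{Var}_\ell(u)-2\omega^2G(\pi)\ge\omega^2\Big(\frac1{6\mathcal R(\pi)}-2G(\pi)\Big)>0.$$

**Part (b).** Appendix B and part (a) use $\inf\mathcal L$ only as a lower bound on $\mathcal L(\pi')$. We replace it by a lower bound over the competitors that actually occur. Let $\mathcal F$ be the union of three deterministic families:

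1. the set $C$;
2. the vectors $\pi'$ of Appendix B, for $\pi\in C$ and $v=\pi^*$;
3. the vectors $\pi'$ of part (a), for non-proportional $\pi,v\in C$.

In the second family, the derivative of $\log\psi(t)$ with respect to $\log t$ lies in $[-s,s]$. So $\log\pi'$ is $(1+s)$-Lipschitz in $\pi$ for the supremum norm. The set $C$ has diameter at most $B-1$ in this norm, and $(1+s)(B-1)\le2B$.

In the third family, with $v$ rescaled as in part (a), put $h=(\pi-v)/\omega$. Then $h\in V\cap[0,B]^n$, $f=h/\pi\in[0,1]^n$, and $\omega\le1-B^{-2}$. Moreover,

$$\log\pi_i'=\log\pi_i-\sum_{k\ge2}\frac{\omega^{k-2}f_i^k}{2k}.$$

The derivatives of the series in $f_i$ and in $\omega$ are at most $1/(2(1-\omega))\le B^2/2$. So $\log\pi'$ is $O(B^2)$-Lipschitz in $(\pi,h,\omega)$.

Since $\dim V\le d+1$, the usual volume bound gives a net of $\mathcal F$ with $N=(mB)^{O(d)}$ points, at scale $1/(2m)$ in the supremum norm of the log-scores.

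For each fixed $\pi'$, the likelihood ratio $\exp(\mathcal L(\pi^*)-\mathcal L(\pi'))$ has mean one, by conditioning on the observations in order. Markov's inequality, a union bound, and (2) show that, with probability at least $1-\delta$,

$$\inf_{\mathcal F}\mathcal L\ge\mathcal L(\pi^*)-\log(N/\delta)-1\ge\mathcal L(\pi^*)-\Gamma.$$

On this event, (8) with $v=\pi^*$ and the proof of part (a) remain valid with $G'=\mathcal L-\mathcal L(\pi^*)+\Gamma$ in place of $G$. Every stationary point then has

$$G'(\pi)\le\kappa(B^2)\,G'(\pi^*)=\kappa(B^2)\,\Gamma.$$

The first claim follows because $G'\ge0$ on $C$. The second follows from part (a).

**Part (c).** Let $v\in V$ and $f=v/\pi$, and let $c$ be the average entry of $f$. Every choice probability in query $\ell$ is at least $1/(B|A_\ell|)$, so

$$\sum_\ell\operatorname{Var}_\ell(f)\ge\frac\mu B\|f-c\mathbf 1\|^2.$$

Since $v-c\pi\in V$ and $\pi\in Q$,

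$$\max f-\min f\le2\|v-c\pi\|_\infty\le2\sqrt\nu\,\|v-c\pi\|\le2B\sqrt\nu\,\|f-c\mathbf 1\|.$$

Combining the two inequalities gives $\mathcal R(\pi)\le4B^3\nu/\mu$. ∎
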